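\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\PS}{\mathrm{PS}}

\begin{document}
\title{Posterior Sampling Is Exactly Minimax\\ for Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax excess risk is the value of a game between an algorithm designer and the world. We ask what the designer loses if the only algorithm allowed is posterior sampling, so that the designer's move is a prior. With the true prior, a single posterior draw can have twice the error of the Bayes rule. We show that in classification nothing is lost when the prior is chosen well. For every learning algorithm and every $\epsilon>0$, there is a data-independent prior whose posterior sampling rule is at most $\epsilon$ worse on every distribution of a dominated model, with or without label noise. The construction uses normalized products of distributions in the model. With $k$ factors, the worst additive loss over compact models is $\Theta(1/k)$. The worst multiplicative loss in the noiseless case is exactly $\sup_{0<r\le1}(1+r^{k-1})/(1+r^k)$, which equals $2$ for $k=1$ and tends to $1$. In the noiseless case we also obtain the prior by maximizing Arimoto's conditional entropy, and we prove that the class-weighted zero-one losses are the only losses for which posterior sampling matches every algorithm.
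\end{abstract}

\begin{IEEEkeywords}
excess risk, posterior sampling, complete class theorems, minimax theorems, Arimoto entropy.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} minimax excess risk of a learning problem comes from a game in which a designer chooses an algorithm and the world chooses a distribution. Hafez-Kolahi, Moniri and Kasaei \cite{HMK} showed that, under a compactness condition, the world may as well move first and announce a prior. This carries the Bayesian bounds of Xu and Raginsky \cite{XR} over to the frequentist setting, but it does not say what a good algorithm looks like. As a concrete candidate, \cite{HMK} proposes \emph{posterior sampling}: condition a prior on the training set and the test input, draw one distribution from the posterior, and predict as if it were the truth. The analysis there confines the world to a set of priors of finite KL radius and aims at rates.

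This suggests a different game. Leave the world unrestricted, and require the designer to use posterior sampling. Both players now choose a prior. How does the value of this game compare with the minimax excess risk?

One expects a loss. Wald's complete class theory \cite{Wald} concerns rules that optimize against the whole posterior. A single draw from the correct posterior can double the error of such a rule \cite{CH,HKS}, and the usual remedy is to vote over many draws \cite{NJ}. With label noise, doubling the error can destroy any bound on the excess risk. An incorrect prior can even make Bayesian classification inconsistent \cite{GL}.

The closest positive results that we know are the following. Asilis et al.\ \cite{A24} construct an optimal transductive learner that samples from a posterior. Its prior is recomputed from the unlabeled sample, and it is optimal for the worst-case leave-one-out error, which is a different criterion from the i.i.d.\ minimax risk. In \cite{A25}, the same authors use Bayesian learners to obtain proper learners for finite realizable problems with a known marginal. Zhu, Ohannessian and Srebro \cite{ZOS} interpret the temperature of a PAC-Bayes rule as a prior on the noise level that depends on the sample size, and prove agnostic consistency of the resulting empirical Bayes rule.

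In this paper we prove that, for the zero-one loss, the two games have the same value. More strongly, the whole risk function of any algorithm is matched, up to an arbitrary $\epsilon$, by posterior sampling from a prior fixed before the data are seen (Theorems~\ref{thm:compact} and~\ref{thm:all}). To the best of our knowledge, this is the first complete class theorem for the algorithm. The designer may have to put the prior on distributions that the world cannot play, and we determine how far from the model it is necessary to go (Theorem~\ref{thm:sharp}).

Finally, for noiseless problems we describe the prior as the solution of a convex program (Theorem~\ref{thm:arimoto}) and characterize the losses for which such a complete class theorem holds (Theorem~\ref{thm:loss}). All proofs are collected in the appendix.

\section{Notations and preliminaries}
The input space $\cX$ is standard Borel and carries a $\sigma$-finite measure $\mu$. The label set $\cY$ is countable, with a fixed enumeration. A distribution $w$ of $Z=(X,Y)$ whose marginal satisfies $w_X\ll\mu$ is identified with its density $w(x,y)$. It is \emph{noiseless} if $Y$ is almost surely a function of $X$, and \emph{$\cH$-realizable} if this function can be taken from the class $\cH$. A \emph{model} $\cW$ is a set of distributions.

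The sample size $n$ is fixed. A learning algorithm $A$, measurable and possibly randomized, sees the observation $S=(Z^n,X)$ and predicts $Y$. Here $Z_1,\dots,Z_n,(X,Y)$ are i.i.d.\ from $w$. Except where stated, the loss is the zero-one loss. We write $R(A,w)$ for the expected loss and $f^*_w(x)$ for the first most likely label at $x$. The excess risk and its minimax value are
\[
e(A,w)=R(A,w)-R(f^*_w,w),\qquad V_n(\cW)=\inf_A\sup_{w\in\cW}e(A,w).
\]

Following \cite{HMK}, the algorithm $\PS(P_0)$ draws $W'$ from the posterior of the prior $P_0$ given $S$ and outputs $f^*_{W'}(X)$. The posterior is determined only almost everywhere with respect to the prior predictive law of $S$. If the true law of $S$ has a part singular to that law, we charge the algorithm the largest possible loss on that part. Thus nothing can be gained by choosing a version of the posterior.

\section{Game of excess risk when both players choose priors}

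\subsection{Product priors}
Let $w_1,\dots,w_N$ be bounded densities and let $k\ge1$. For $J=(j_1,\dots,j_k)\in[N]^k$, put
\[
C_J=\int\sum_y\prod_{a=1}^k w_{j_a}(x,y)\,\mu(dx),\qquad
w_J=\frac1{C_J}\prod_{a=1}^k w_{j_a}\quad\text{if }C_J>0 .
\]
We write $\cW^{\odot k}$ for the set of all such products of $k$ members of $\cW$. Given a prior $P=\sum_j\lambda_j\delta_{w_j}$, its \emph{product prior} is
\begin{equation}\label{eq:prior}
P^{\odot k}\;\propto\;\sum_{J:\,C_J>0}\lambda_{j_1}\cdots\lambda_{j_k}\,C_J^{\,n+1}\,\delta_{w_J}.
\end{equation}

\begin{lemma}\label{lem:product}
If $\pi(\cdot|s)$ is the law of $Y$ given $S=s$ under $P$, then the corresponding law under $P^{\odot k}$ is
\[
\pi_k(y|s)=\frac{\pi(y|s)^k}{\sum_{y'}\pi(y'|s)^k}.
\]
\end{lemma}

Thus lowering the temperature of the predictive distribution to $1/k$ is exact Bayesian inference under another prior. The product changes the marginal of $X$ as well as the law of the label, so it matters that the test input enters the posterior.

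Raising a marginal to an integer power by replicating a latent variable is a device of Doucet, Godsill and Robert \cite{DGR}. The density $w_J$ is a product of experts \cite{Hinton}, and a related model of consensus among labelers was used to explain cold posteriors in \cite{Aitchison}. What we use here is that a product of i.i.d.\ likelihoods is again, up to a constant, an i.i.d.\ likelihood.

\subsection{A complete class theorem}
As $k$ grows, $\PS(P^{\odot k})$ approaches a Bayes rule for $P$. This alone controls only the risk averaged over $P$. A fixed point argument then selects $P$ so that the risk is controlled at every distribution. Define
\[
c_k=\sup_{0<r\le1}\frac{1+r^{k-1}}{1+r^k}.
\]
We have $c_1=2$ and $c_2=(1+\sqrt2)/2$. Also $c_k\le1+1/k$, because $kr^{k-1}(1-r)\le1-r^k$.

\begin{theorem}\label{thm:compact}
Let $\cW$ be a set of bounded densities that is compact in total variation, and let $A$ be any learning algorithm.

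(a) For every $k\ge3$ there is a finitely supported prior $P$ on $\cW$ such that
\[
e(\PS(P^{\odot k}),w)\le e(A,w)+\frac{2}{k-2}\qquad\text{for all }w\in\cW.
\]

(b) If the members of $\cW$ are noiseless, then for every $k\ge1$ and $\epsilon>0$ there is a finitely supported prior $P$ on $\cW$ such that
\[
e(\PS(P^{\odot k}),w)\le c_k\,e(A,w)+\epsilon\qquad\text{for all }w\in\cW.
\]
\end{theorem}

The bounds do not depend on $n$, on the size of the model, or on the number of labels. Letting $k\to\infty$ and using the minimax theorem \cite[Theorem 1]{HMK}, we obtain
\[
\inf_{P_0}\sup_{P_W}\E_{W\sim P_W}\,e(\PS(P_0),W)
=\sup_{P_W}\inf_{P_0}\E_{W\sim P_W}\,e(\PS(P_0),W)=V_n(\cW).
\]
Here $P_W$ ranges over priors on $\cW$, and $P_0$ over finitely supported priors on $\bigcup_k\cW^{\odot k}$. So the game of priors has a value, and it is the value of the unrestricted game.

Many familiar families are closed under products. Examples are the $\cH$-realizable distributions, logistic regression with an arbitrary marginal, naive Bayes, and Gaussian class-conditional densities. If $\cW$ lies in such a family, the designer's prior lies in it too.

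\subsection{How many factors are needed?}
For a finite model, let $V_n^{(k)}(\cW)$ be the infimum of $\max_{w\in\cW}e(\PS(P_0),w)$ over \emph{all} priors $P_0$ on $\cW^{\odot k}$, whether or not they have the form \eqref{eq:prior}. In particular, $V_n^{(1)}$ is the best that can be done with a prior on the model itself.

\begin{theorem}\label{thm:sharp}
Fix $n$, and consider finite models with binary labels.

(a) For every $k\ge1$, the supremum of $V_n^{(k)}/V_n$ over noiseless models with $V_n>0$ equals $c_k$. Moreover, some noiseless model has $V_n^{(k)}-V_n\ge1/(12k)$.

(b) For every $\epsilon>0$, some model has $V_n\le\epsilon$ and $V_n^{(1)}\ge1/4-\epsilon$.
\end{theorem}

Hence the constant in Theorem~\ref{thm:compact}(b) and the order $1/k$ in Theorem~\ref{thm:compact}(a) are optimal. Part (b) shows that, with noise, priors on the model do not come within any constant factor of the minimax excess risk.

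\subsection{Removing compactness}
Distribution-free models on infinite domains are not compact. They can be handled by using the marginal of $X$ to tell the posterior which finite problem it faces. Say that $\cH$ has \emph{Borel traces} if the set $\{x^m:\exists h\in\cH\ \forall i\ h(x_i)=y_i\}$ is Borel for all $m$ and $y^m$. This holds, for example, if $\cX$ is countable or $\cH$ is a countable class of Borel functions.

\begin{theorem}\label{thm:all}
Let $\cY$ be finite, let $A$ be any learning algorithm, and let $\epsilon>0$.

(a) There is a prior $P_0$ such that
\begin{equation}\label{eq:all}
R(\PS(P_0),w)\le R(A,w)+\epsilon
\end{equation}
for every distribution $w$ with $w_X\ll\mu$.

(b) If $\cH$ has Borel traces, there is a prior $P_0$ on $\cH$-realizable distributions such that \eqref{eq:all} holds for every $\cH$-realizable $w$ with $w_X\ll\mu$.
\end{theorem}

On a countable domain, part (a) covers all distributions at once. In general it gives $\inf_{P_0}\sup_{w\in\cW}e(\PS(P_0),w)=V_n(\cW)$ for every dominated model.

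Since \eqref{eq:all} compares risks, any benchmark may be subtracted from both sides. Every guarantee in expectation therefore passes to posterior sampling with its constants unchanged. This applies to the bound $D/(n+1)$ for realizable classes of VC dimension $D$ \cite{HLW}, to the optimal multiclass bounds of \cite{Pabbaraju}, and to the optimal agnostic bound $L^*+O(\sqrt{L^*D/n}+D/n)$ of \cite{MQZ}, where $L^*$ is the best risk in the class.

\section{Designing the prior by maximizing an entropy}
The prior in Theorem~\ref{thm:compact} comes from Brouwer's theorem. In the noiseless case it can be found by convex optimization, at the price of a slightly larger constant. For $k>1$, Arimoto's conditional entropy \cite{Arimoto} is
\[
H_k(Y|S)=-\frac{k}{k-1}\log\E\,\|\pi(\cdot|S)\|_k .
\]
The expectation on the right is a convex function of the prior.

\begin{theorem}\label{thm:arimoto}
Let $\cW$ consist of $N$ noiseless bounded densities, let $k\ge2$, and let $0<\delta<1$. Let $P$ maximize $H_k(Y|S)$ among the priors that give each member of $\cW$ mass at least $\delta/N$. Then
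\[
\max_{w\in\cW}e(\PS(P^{\odot k}),w)\le\min\Big\{\frac{k}{k-1}V_n(\cW),\;H_k(Y|S)\Big\}+2\delta .
\]
\end{theorem}

In a noiseless model, $H_k(Y|S)\le H(Y|S)=I(W;Y|X,Z^n)$. For the zero-one loss and finite models, this is therefore an explicit algorithm that meets the information bound of \cite[Theorem 6(b)]{HMK}. The relation between $H_k$ and the tilted law $\pi_k$ is known from the study of the $\alpha$-loss \cite{LKSC}. Lemma~\ref{lem:product} turns that tilted law into a posterior sampling rule.

\section{For which losses is posterior sampling complete?}
Product priors concentrate on the mode of the predictive distribution, which is the right decision for the zero-one loss. One might hope that other priors do the same for other losses. In the noiseless setting, the only possible extension is to weight the classes.

\begin{theorem}\label{thm:loss}
Let $n\ge2$ and let $\cY$ be finite. Let $\ell(a,y)$ be the loss of predicting $a$ when the label is $y$, with $\ell(y,y)=0$ and $\ell(a,y)>0$ for $a\ne y$. The following are equivalent.

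(i) There is a function $c$ such that $\ell(a,y)=c(y)$ for all $a\ne y$.

(ii) For every finite $\cX$, finite noiseless model $\cW$, algorithm $A$ and $\epsilon>0$, there is a prior $P_0$ on the noiseless distributions on $\cX\times\cY$ such that $e(\PS(P_0),w)\le e(A,w)+\epsilon$ for all $w\in\cW$.
\end{theorem}

In particular, (ii) fails for the absolute and squared losses on three or more real labels. The reason is that posterior sampling ranks labeled samples by a single score, their prior predictive probability. For any loss outside (i), the preferences of some Bayes rule form a cycle, which no score can reproduce.

\section{A discussion about the assumptions}
Theorems~\ref{thm:compact} and~\ref{thm:all} are not comparable.

\textbf{(1)} Theorem~\ref{thm:compact} requires compactness. In return it allows infinitely many labels, uses a finitely supported prior, and stays within products of the model.

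\textbf{(2)} Theorem~\ref{thm:all} requires only domination and finitely many labels. Its prior is supported on discrete distributions, as a Dirichlet process is, even when the truth is continuous. Domination ensures that the posterior is still uniquely defined with probability one under the truth.

In both theorems the prior may depend on $n$, $A$ and $\epsilon$, and the guarantee concerns the expected risk. Neither theorem asserts that the prior can be computed efficiently.

\begin{remark}
We do not use the radius bound \cite[Theorem 9]{HMK}, which needs additional hypotheses. Identify a field of size $M$ with a uniform grid in $[0,1]$, take $X$ uniform on the field, and use the squared loss on $[0,1]$. Under $w^*$ the label is uniform on the grid and independent of $X$. Let $P_0$ give mass $\gamma$ to $w^*$ and spread the rest uniformly over the labelings by polynomials of degree less than $n$. The set $\{P_0,\delta_{w^*}\}$ has radius $\log(1/\gamma)$, attained at $P_0$. When the inputs are distinct, the posterior gives mass $\gamma$ to $w^*$ and $1-\gamma$ to the interpolating polynomial. As $M\to\infty$, the excess risk at $w^*$ therefore tends to $(1-\gamma)/12$. The stated bound is at most $\sqrt{(\log(1/\gamma)/n+h(\gamma))/2}+o(1)$, with $h$ the binary entropy, and this can be made arbitrarily small.
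\end{remark}

\section{Conclusion and future work}
In classification, restricting the designer to posterior sampling does not change the minimax excess risk. The classical factor of two is the first term of the sequence $c_k$, and it disappears once the prior may use products of the distributions in the model. For noiseless problems, this property singles out the class-weighted zero-one losses.

Two questions remain. The first is whether posterior sampling can also match optimal bounds that hold with high probability. The second is which losses admit a complete class theorem when the prior may use noisy distributions.

\appendix

\subsection{Two lemmas on product rules}
We work in a general setting that will be used three times. Let $(\cS,\nu)$ be a $\sigma$-finite measure space and let $p_1,\dots,p_N$ be probability densities on $\cS\times\cY$. A \emph{rule} $t$ maps $s$ to a random label, and $R(t,p_j)$ is its error probability under $p_j$. Call $p_j$ noiseless if $p_j(s,\cdot)$ has at most one nonzero entry for almost every $s$.

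Let $\lambda$ be a strictly positive probability vector and put $q=\sum_j\lambda_jp_j$. The set $\cS_0=\{s:q(s,\cdot)\ne0\}$ does not depend on $\lambda$. On $\cS_0$, let $\pi(\cdot|s)$ and $\pi_k(\cdot|s)$ be the normalizations of $q(s,\cdot)$ and $q(s,\cdot)^k$. For $J\in[N]^k$ write $\lambda_J=\prod_a\lambda_{j_a}$ and $p_J=\prod_ap_{j_a}$, so that
\begin{equation}\label{eq:power}
\sum_J\lambda_Jp_J=q^k .
\end{equation}
The \emph{product rule} $t_\lambda$ draws $J$ with probability proportional to $\lambda_J\sum_yp_J(s,y)$ and outputs the first maximizer $\hat Y$ of $p_J(s,\cdot)$. If $\theta_J$ denotes the normalization of $p_J(s,\cdot)$, then \eqref{eq:power} gives
\begin{equation}\label{eq:mean}
\E\,\theta_J=\pi_k(\cdot|s).
\end{equation}

\begin{lemma}\label{lem:one}
Fix $s\in\cS_0$, write $\pi=\pi(\cdot|s)$, and let $b=\max_y\pi(y)$. For $k\ge3$,
\[
1-\E\,\pi(\hat Y)\le1-b+\frac{1.8}{k-2}.
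\]
If every $p_j(s,\cdot)$ has at most one nonzero entry, then $\hat Y\sim\pi_k$ and $1-\E\,\pi(\hat Y)\le c_k(1-b)$ for all $k\ge1$.
\end{lemma}

\begin{proof}
For $0<v<1$ let $G=\{y:\pi(y)\ge vb\}$, so that $|G|\le1/(vb)$. If $\hat Y\notin G$, then $\theta_J(G)\le|G|\,\theta_J(\hat Y)\le|G|\,\theta_J(G^c)$. Hence $\theta_J(G^c)\ge1/(1+|G|)\ge vb/2$. On the other hand, by \eqref{eq:mean},
\[
\E\,\theta_J(G^c)\le b^{-k}\sum_{y\notin G}\pi(y)^k\le\frac{v^{k-1}}{b}.
\]
Markov's inequality gives $\Pr(\pi(\hat Y)<vb)\le2v^{k-2}/b^2$. Put $v_0=(b^2/2)^{1/(k-2)}$. Then
\[
b-\E\,\pi(\hat Y)\le b\int_0^1\min\Big\{1,\frac{2v^{k-2}}{b^2}\Big\}dv
=b\Big(\frac{v_0}{k-1}+1-v_0\Big)\le\frac{b\,(1+\log(2/b^2))}{k-2}.
\]
The last numerator is largest at $b=\sqrt{2/e}$, where it equals $2\sqrt{2/e}<1.8$.

In the noiseless case $\theta_J$ is a point mass, so $\hat Y\sim\pi_k$ by \eqref{eq:mean}. Write the nonzero entries of $\pi$ as a multiple of $(1,r_1,r_2,\dots)$ with $0<r_i\le1$, and put $\Lambda_a=\sum_ir_i^a$. If $\Lambda_1=0$, both sides of the claim vanish. Otherwise,
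\[
1-b=\frac{\Lambda_1}{1+\Lambda_1},\qquad
1-\E\,\pi(\hat Y)=1-\frac{1+\Lambda_{k+1}}{(1+\Lambda_1)(1+\Lambda_k)}.
\]
The ratio of the second quantity to the first is
\[
1+\frac{\Lambda_k-\Lambda_{k+1}}{\Lambda_1(1+\Lambda_k)}
\le1+\sum_i\frac{r_i}{\Lambda_1}\cdot\frac{r_i^{k-1}(1-r_i)}{1+r_i^k}
=\sum_i\frac{r_i}{\Lambda_1}\cdot\frac{1+r_i^{k-1}}{1+r_i^k}\le c_k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $(c,a)=(1,1.8/(k-2))$ with $k\ge3$. If all $p_j$ are noiseless, one may instead take $(c,a)=(c_k,0)$ with $k\ge1$. For every rule $A$ and every $0<\eta<1$, there is a strictly positive $\lambda$ such that
\[
R(t_\lambda,p_j)\le c\,R(A,p_j)+a+\eta\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Put $g_j(\lambda)=R(t_\lambda,p_j)-cR(A,p_j)-a$. For $s\in\cS_0$ the law of $J$ is continuous in $\lambda$, and the output given $J$ does not depend on $\lambda$. By dominated convergence, $g_j$ is continuous on the strictly positive vectors. Under the mixture $q$, the conditional error of $A$ given $s$ is at least $1-b$, and that of $t_\lambda$ is $1-\E\,\pi(\hat Y)$. Integrating Lemma~\ref{lem:one} gives $\sum_j\lambda_jg_j(\lambda)\le0$.

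Let $u$ be the uniform vector and $\delta=\eta/3$. For $P$ in the closed simplex, set $\lambda(P)=(1-\delta)P+\delta u$. The values of the $g_j$ lie in an interval of length $1+c\le3$, and $P-\lambda(P)=\delta(P-u)$. Therefore
\begin{equation}\label{eq:diag}
\sum_jP_j\,g_j(\lambda(P))\le\eta .
\end{equation}
Let $d_j(P)=\max\{g_j(\lambda(P))-\eta,0\}$ and $d=\sum_jd_j$. As in Nash's argument \cite{Nash}, Brouwer's theorem gives a fixed point of the map $P\mapsto\big((P_j+d_j)/(1+d)\big)_j$. At this point $d_j=P_jd$ for all $j$. If $d>0$, then $g_j(\lambda(P))>\eta$ whenever $P_j>0$, contradicting \eqref{eq:diag}. Hence $d=0$, which is the claim.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:product} and Theorem \ref{thm:compact}}
Take $s=(z^n,x)$ and $p_j=w_j^{\otimes(n+1)}$. Then $p_J=C_J^{n+1}w_J^{\otimes(n+1)}$ if $C_J>0$, and $p_J=0$ almost everywhere otherwise. By \eqref{eq:prior} and \eqref{eq:power}, the joint density of $(S,Y)$ under $P^{\odot k}$ is proportional to $q^k$. This proves Lemma~\ref{lem:product}.

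The posterior probability of $J$ given $s$ is proportional to $\lambda_J\sum_yp_J(s,y)$. When it is positive, $f^*_{w_J}(x)$ is the first maximizer of $p_J(s,\cdot)$. Thus
\begin{equation}\label{eq:same}
\PS(P^{\odot k})=t_\lambda\quad\text{on }\cS_0,
\end{equation}
and the algorithm is charged an error outside $\cS_0$.

Now let $w_1,\dots,w_N$ be an $\eta$-net of $\cW$ in total variation, and take $\lambda$ from Lemma~\ref{lem:fixed}. Both $R(A,w)$ and $R(\PS(P^{\odot k}),w)$ are expectations of fixed $[0,1]$-valued functions under $w^{\otimes(n+1)}$. They are therefore $(n+1)$-Lipschitz in $w$. For every $w\in\cW$ it follows that
\[
R(\PS(P^{\odot k}),w)\le c\,R(A,w)+a+(3n+4)\eta .
\]
For (a), take $\eta$ small and subtract $R(f^*_w,w)$. For (b), take $\eta$ small and note that risk and excess risk coincide. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sharp}}
(a) Theorem~\ref{thm:compact}(b) gives $V_n^{(k)}\le c_kV_n$. For the converse, fix $0<r\le1$ and $M>n$. Let $\cX=[M]\times\{\pm1\}$ with counting measure, and let $\cY=\{\pm1\}$. Put $\beta(+1)=1/(1+r)$ and $\beta(-1)=r/(1+r)$. The model consists of the noiseless distributions
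\[
w_\sigma((i,\tau),y)=\frac{\beta(y)}{M}\,\mathbf 1\{y=\tau\sigma_i\},\qquad\sigma\in\{\pm1\}^M .
\]
Always predicting $+1$ shows that $V_n\le r/(1+r)$.

Let $\rho=r^k$. Every $w\in\cW^{\odot k}$ is noiseless and satisfies
\[
w((i,-\tau),-1)=\rho\,w((i,\tau),+1).
\]
Fix a prior $P_0$ on $\cW^{\odot k}$, a training set $z^n$ and an index $i$. Set
\[
a_\tau=\int w^{\otimes n}(z^n)\,w((i,\tau),+1)\,P_0(dw).
\]
If $a_+=a_-=0$, the algorithm is charged an error at both test inputs $(i,\pm1)$. Otherwise, at $(i,\tau)$ it predicts $-1$ with probability $\rho a_{-\tau}/(a_\tau+\rho a_{-\tau})$. Let $\gamma$ be the average of these two probabilities. By the Cauchy--Schwarz inequality,
\[
\gamma\ge\frac\rho2\cdot\frac{(a_++a_-)^2}{2a_+a_-+\rho(a_+^2+a_-^2)}\ge\frac{\rho}{1+\rho}.
\]
The last step holds because the denominator equals $\rho(a_++a_-)^2+2(1-\rho)a_+a_-$, which is at most $\frac{1+\rho}{2}(a_++a_-)^2$.

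Now draw $\sigma$ uniformly. With probability at least $1-n/M$, the index $i$ of the test input does not occur in the training set. Given $z^n$ and such an $i$, the label has law $\beta$, and $\tau=Y\sigma_i$ is uniform and independent of $Y$. In particular $V_n>0$. The conditional error of $\PS(P_0)$ is either $1$ or $(r+\gamma(1-r))/(1+r)$. Hence
\[
V_n^{(k)}\ge\Big(1-\frac nM\Big)\frac{r}{1+r}\cdot\frac{1+r^{k-1}}{1+r^k}.
\]
Letting $M\to\infty$ and optimizing over $r$ gives the ratio $c_k$.

For the difference, take $r=1-1/(2k)$, so that $r^k\ge1/2$. As $M\to\infty$, our lower bound on $V_n^{(k)}-V_n$ tends to
\[
\frac{1-r}{1+r}\cdot\frac{r^k}{1+r^k}\ge\frac1{3(4k-1)}>\frac1{12k}.
\]

(b) We may assume $\epsilon<1$. Let $X$ be uniform on $[M]$, where $M>2n$ is even. For each $B\subset[M]$ of size $M/2$, let $w_B$ give the label $1$ conditional probability $1$ on $B$ and $(1-\epsilon)/2$ outside $B$, the other label being $0$. Always predicting $1$ has excess risk $\epsilon/2$.

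All marginals are equal, so under a prior on this model the posterior does not depend on the test input. The algorithm draws a set $B'$ using only the training data and predicts its indicator. Its excess risk is at least $\E|B\setminus B'|/M$. (If the posterior is undefined, the charge is at least that of an arbitrary $B'$.)

Draw $B$ uniformly, and condition on the training data, on which training inputs lie in $B$, and on $B'$. At least $M/2-n$ unseen points lie outside $B'$, and each lies in $B$ with probability at least $1/2-n/M$. Thus $V_n^{(1)}\ge(1/2-n/M)^2$, and we take $M$ large. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:all}}
We prove both parts together. Replacing $\mu$ by an equivalent measure, assume that it is the counting measure on its countable set $D$ of atoms plus an atomless probability measure $\mu_0$. If there is no atomless part, take $j=0$ throughout. Let $m=n+1$.

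A \emph{design} $\kappa$ is a multiset of $m$ inputs in which no point outside $D$ is repeated. If $w_X\ll\mu$, the training inputs and the test input almost surely form a design. Let $U$ be the underlying set of $\kappa$. The \emph{type} of $\kappa$ is $(T,j)=(U\cap D,|U\setminus D|)$. We write $\kappa=(a,\xi)$, where $a$ is the vector of multiplicities on $T$ and $\xi$ is the set of the other $j$ points.

There are countably many types. List them so that $(T,j)$ comes before every other type $(T',j')$ with $T\subset T'$ and $j\le j'$. This is possible because each type has finitely many predecessors in this partial order.

\medskip\noindent\textbf{(A prior for each design)}
Given $\kappa$, the inputs $x_1,\dots,x_m$ are a uniformly random ordering of $\kappa$, with $x_m$ the test input. The labels are independent with laws $\theta(\cdot|x_i)$, for some $\theta\in\Theta_\kappa$. In (a), $\Theta_\kappa$ is the compact set of all families of label distributions indexed by $U$. In (b), it is the finite set of labelings of $U$ by $\cH$. Let $R_\kappa(\cdot,\theta)$ be the conditional risk. Call an observation with design $\kappa$ \emph{possible} if it has positive probability under some $\theta\in\Theta_\kappa$.

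This is a transductive problem of the kind studied in \cite{A24}. We apply Lemma~\ref{lem:fixed} to the densities $p_\theta(s,y_m)=\prod_{i\le m}\theta(y_i|x_i)$, where $\nu$ is the uniform law on orderings times the counting measure on training labels. In (a), $\theta$ ranges over a fine finite net of strictly positive elements of $\Theta_\kappa$. In (b), it ranges over all of $\Theta_\kappa$.

A product of $k$ such densities is either zero or a constant multiple of $p_{\theta'}$, where $\theta'\in\Theta_\kappa$ is obtained by normalizing the product at each $x\in U$. The constant does not depend on the ordering. So the product rule is the posterior sampling rule $t_\kappa$ of a finitely supported prior $\Pi_\kappa$ on $\Theta_\kappa$. The risks of all rules are uniformly Lipschitz in $\theta$. Taking $k$ large, $\eta$ small and the net fine, we obtain
\begin{equation}\label{eq:design}
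R_\kappa(t_\kappa,\theta)\le R_\kappa(A,\theta)+\epsilon/2\qquad\text{for all }\theta\in\Theta_\kappa .
\end{equation}
Moreover,
\[
g_\kappa(s)=\int\prod_{i\le n}\theta(y_i|x_i)\,\Pi_\kappa(d\theta)
\]
is positive for every possible $s$. In (a) this follows from the positivity of the net. In (b) it follows because $k$ copies of any labeling have positive weight.

Identify $U$ with $T\sqcup[j]$ by sorting $\xi$ in a fixed Borel linear order. Within one type, the problem just solved depends on $\kappa$ only through $a$, the set $\Theta_\kappa$, and the finite table of prediction probabilities of $A$. The first two take finitely many values. We round the table to a finite grid before applying the lemma, and absorb the rounding error in the $\epsilon/2$ of \eqref{eq:design}. Then $\kappa\mapsto\Pi_\kappa$ is Borel and takes finitely many values on each type. In particular, for the $l$th type there is $b_l>0$ such that $g_\kappa(s)\ge b_l$ for all its designs $\kappa$ and all their possible observations $s$.

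\medskip\noindent\textbf{(Combining the designs of one type)}
Let $(T,j)$ be the $l$th type, and let $L>0$. For each vector $a$ of positive integers indexed by $T$ with sum $m-j$, define a component of the prior as follows. Draw $j$ independent points $\xi$ from $\mu_0$, and then draw $\theta\sim\Pi_{(a,\xi)}$. Let $W$ have conditional law $\theta$ and marginal
\[
W_X=\frac1{K_a}\Big(\sum_{x\in T}e^{2La(x)}\delta_x+\sum_{x\in\xi}\delta_x\Big),\qquad K_a=\sum_{x\in T}e^{2La(x)}+j .
\]
Give this component total mass $K_a^me^{-L\|a\|^2}/j!$, where the norm is Euclidean. Let $Q_l$ be the sum of these finitely many components.

On the set of observations whose inputs form a design, we compute predictive densities with respect to $\mu^{\otimes m}$ times counting measure. Let $s$ be a possible observation with design $\kappa'=(a',\xi')$ of the $l$th type. There are $j!$ ways to assign the drawn points to the positions of $\xi'$. Hence component $a$ contributes
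\[
e^{2L\langle a,a'\rangle-L\|a\|^2}g_{(a,\xi')}(s)=e^{L\|a'\|^2}\,e^{-L\|a-a'\|^2}\,g_{(a,\xi')}(s)
\]
to the density at $s$.

Call $a=a'$ the \emph{main component}. It contributes at least $e^{L\|a'\|^2}b_l\ge b_l$, and within it the law of $\theta$ given $s$ is the posterior of $\Pi_{\kappa'}$. Each other component contributes at most $e^{L\|a'\|^2}e^{-L}$. Choose $L$, depending only on the type, so large that the other components together contribute at most $\epsilon/4$ times as much as the main one.

\medskip\noindent\textbf{(Combining the types)}
A different type $(T',j')$ can generate $s$ only if $T\subset T'$ and $j\le j'$, so it comes later in the list. If it is the $i$th type, its contribution to the density is at most $m!\,|Q_i|$, where $|Q_i|$ is the total mass. Indeed, there are at most $m!$ ways to assign drawn points to the positions of $\xi'$, and all remaining factors are probabilities.

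Set $\alpha_1=1$, and choose $\alpha_i>0$ recursively so that
\[
\alpha_i\,m!\,|Q_i|\le2^{-i}\,\frac\epsilon4\,\min_{l<i}\alpha_lb_l .
\]
The measure $\sum_i\alpha_iQ_i$ is finite. Let $P_0$ be its normalization.

At a possible observation $s$ with design $\kappa'$, the later types together contribute at most $\epsilon/4$ times as much as the main component. The main component therefore has posterior probability at least $1-\epsilon/2$. So the predictions of $\PS(P_0)$ and $t_{\kappa'}$ at $s$ are within $\epsilon/2$ in total variation.

Let $w$ be as in the theorem. The observation is almost surely possible, and the predictive density is positive at possible observations. Thus the law of $S$ under $w$ has no singular part. Averaging \eqref{eq:design} over the design gives $R(\PS(P_0),w)\le R(A,w)+\epsilon$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:arimoto}}
With $p_j=w_j^{\otimes(n+1)}$ and $q=\sum_j\lambda_jp_j$, let
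\[
F(\lambda)=\int\|q(s,\cdot)\|_k\,\nu(ds)=\E\,\|\pi(\cdot|S)\|_k .
\]
The weight vector $\lambda$ of $P$ minimizes $F$ over the vectors $(1-\delta)v+\delta u$, where $v$ is a probability vector and $u$ is uniform. Differentiating under the integral, which dominated convergence permits, gives
\[
G_j:=\frac{\partial F}{\partial\lambda_j}=\E_{w_j}\big[\pi_k(Y|S)^{1-1/k}\big]\in[0,1].
\]
Since $F$ is homogeneous of degree one, $F=\sum_i\lambda_iG_i\le\sum_iv_iG_i+\delta$. First-order optimality in $v$ gives $G_j\ge\sum_iv_iG_i$ for every $j$. Hence $G_j\ge F-\delta$.

By \eqref{eq:same} and Lemma~\ref{lem:one}, the algorithm draws its prediction from $\pi_k$. Concavity gives $1-t\le\frac{k}{k-1}(1-t^{1-1/k})$ on $[0,1]$, so
\[
e(\PS(P^{\odot k}),w_j)=\E_{w_j}[1-\pi_k(Y|S)]\le\frac{k}{k-1}(1-G_j)\le\frac{k}{k-1}(1-F)+2\delta .
\]
Now $F\ge\E\max_y\pi(y|S)\ge1-V_n(\cW)$, because the Bayes risk is at most the minimax risk. Also $1-F\le-\log F=\frac{k-1}{k}H_k(Y|S)$. These two estimates give the two bounds. \hfill$\square$

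\subsection{Proof of Theorem \ref{thm:loss}}
\noindent\textbf{(Sufficiency)}
Assume (i), and let $\cW=\{w_1,\dots,w_N\}$. Define
\[
p_j(s,y)=w_j^{\otimes n}(z^n)\,w_j(x,y)\,c(y)/B_j,\qquad B_j=\E_{w_j}c(Y).
\]
The risk of any rule under $w_j$ is $B_j$ times its error probability under $p_j$. By Lemma~\ref{lem:fixed}, some product rule has risk at most $c_kR(A,w_j)+B_j\eta$ for all $j$.

Multiplying every $p_J$ by $\prod_{i\le n}c(y_i)^k$ does not change this rule, since the factor is positive and depends only on $s$. After the multiplication, each nonzero $p_J$ is a constant times $\tilde w_J^{\otimes(n+1)}$, where $\tilde w_J\propto c(y)^k\prod_aw_{j_a}(x,y)$ is noiseless. The rule is therefore posterior sampling for a prior on these distributions. Taking $k$ large and $\eta$ small gives (ii).

\medskip\noindent\textbf{(A cycle of labels)}
Assume that (i) fails. For $\pi\in(0,\infty)^{\cY}$, a \emph{Bayes act} is a minimizer of $a\mapsto\sum_y\ell(a,y)\pi(y)$. For $a\ne b$, let
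\[
\Gamma(a,b)=\inf\{\pi(b)/\pi(a):\ b\text{ is the unique Bayes act for }\pi\}.
\]
This is finite, since $b$ is the unique Bayes act when $\pi(b)$ is large enough. We claim that there are distinct labels $b_0,\dots,b_{d-1}$, with $d\ge2$ and indices taken modulo $d$, such that $\prod_j\Gamma(b_j,b_{j+1})<1$.

Suppose not. Then all $\Gamma(a,b)$ are positive, and the edge lengths $\log\Gamma(a,b)$ have no negative cycle. As in \cite{Rochet}, shortest path distances provide a function $u>0$ with $\Gamma(a,b)\ge u(a)/u(b)$. Thus a unique Bayes act always maximizes $u(y)\pi(y)$.

The rows of $\ell$ are distinct, so the vectors with a unique Bayes act are dense. By continuity, a unique maximizer of $u\pi$ is a Bayes act, and then so is every maximizer. Given $a\ne b$, take $u(a)\pi(a)=u(b)\pi(b)=1$ and all other coordinates small. Both $a$ and $b$ are Bayes acts, so $\sum_y(\ell(a,y)-\ell(b,y))\pi(y)=0$. Varying the small coordinates gives $\ell(a,y)=\ell(b,y)$ for all $y\notin\{a,b\}$. This is (i), a contradiction, and the claim follows.

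Choose positive vectors $\pi^{(j)}$ whose unique Bayes act is $b_{j+1}$ and whose ratios $\pi^{(j)}(b_{j+1})/\pi^{(j)}(b_j)$ have product less than one. Increasing $\pi^{(0)}(b_1)$ keeps $b_1$ the unique Bayes act, so we can arrange that
\begin{equation}\label{eq:cycle}
\prod_j\frac{\pi^{(j)}(b_{j+1})}{\pi^{(j)}(b_j)}=1 .
\end{equation}

\medskip\noindent\textbf{(A cycle of labelings)}
Let $m=n+1\ge3$ and $\cX=[m]$. For $i\in[m]$, consider the line
\[
L_{j,i}=\{(\underbrace{b_{j+1},\dots,b_{j+1}}_{i-1},\,y,\,\underbrace{b_j,\dots,b_j}_{m-i}):y\in\cY\}\subset\cY^m .
\]
Call its point with $y=b_j$ the \emph{start} and its point with $y=b_{j+1}$ the \emph{end}. In the cyclic order $L_{0,1},\dots,L_{0,m},L_{1,1},\dots,L_{d-1,m}$, the end of each line is the start of the next.

There are no other intersections. Distinct lines with the same $i$ are disjoint. Suppose that $L_{j,i}$ meets $L_{j',i'}$ with $i<i'$. A coordinate outside $[i,i']$ forces $j=j'$, while a coordinate strictly between $i$ and $i'$ forces $j=j'+1$. These are incompatible, and since $m\ge3$ one of them applies. So either $i'=i+1$ and $j=j'$, or $(i,i')=(1,m)$ and $j=j'+1$. In both cases the lines are consecutive.

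By \eqref{eq:cycle}, there is thus a positive probability vector $P$ on the union of the lines whose restriction to each $L_{j,i}$ is proportional to $\pi^{(j)}$. Let $\cW$ consist of these labelings, each with the uniform marginal, and let $A$ be a Bayes rule for $P$.

For each line $L_{j,i}$, consider the observation in which the test input is $i$ and the training set lists the other $m-1$ inputs in increasing order, with the labels fixed by the line. It has positive probability under $P$, and its unique Bayes act is $b_{j+1}$. If (ii) held, the $P$-average risk of $\PS(P_0)$ would be within $\epsilon$ of the Bayes risk. For small $\epsilon$, the posterior would then be defined at each of these observations, and the algorithm would output $b_{j+1}$ with probability greater than $1/2$.

Since $P_0$ is supported on noiseless distributions, the output probabilities along each line are proportional to the single function
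\[
\Phi(v)=\int\prod_{x=1}^m w(x,v_x)\,P_0(dw),\qquad v\in\cY^m .
\]
So $\Phi$ would be strictly larger at the end of every line than at its start. This is impossible around a cycle, and (ii) fails. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{HMK} H. Hafez-Kolahi, B. Moniri, and S. Kasaei, ``Information-theoretic analysis of minimax excess risk,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{XR} A. Xu and M. Raginsky, ``Minimum excess risk in Bayesian learning,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{Wald} A. Wald, \emph{Statistical Decision Functions}. Wiley, 1950.
\bibitem{CH} T. Cover and P. Hart, ``Nearest neighbor pattern classification,'' \emph{IEEE Trans. Inf. Theory}, vol. 13, 1967.
\bibitem{HKS} D. Haussler, M. Kearns, and R. Schapire, ``Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension,'' \emph{Machine Learning}, vol. 14, 1994.
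\bibitem{NJ} A. Ng and M. Jordan, ``Convergence rates of the voting Gibbs classifier, with application to Bayesian feature selection,'' in \emph{ICML}, 2001.
\bibitem{GL} P. Gr\"unwald and J. Langford, ``Suboptimal behavior of Bayes and MDL in classification under misspecification,'' \emph{Machine Learning}, vol. 66, 2007.
\bibitem{A24} J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng, ``Regularization and optimal multiclass learning,'' in \emph{COLT}, 2024, arXiv:2309.13692.
\bibitem{A25} J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng, ``Proper learnability and the role of unlabeled data,'' arXiv:2502.10359, 2025.
\bibitem{ZOS} X. Zhu, M. I. Ohannessian, and N. Srebro, ``Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification,'' arXiv:2603.22644, 2026.
\bibitem{DGR} A. Doucet, S. Godsill, and C. Robert, ``Marginal maximum a posteriori estimation using Markov chain Monte Carlo,'' \emph{Statistics and Computing}, vol. 12, 2002.
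\bibitem{Hinton} G. Hinton, ``Training products of experts by minimizing contrastive divergence,'' \emph{Neural Computation}, vol. 14, 2002.
\bibitem{Aitchison} L. Aitchison, ``A statistical theory of cold posteriors in deep neural networks,'' in \emph{ICLR}, 2021.
\bibitem{HLW} D. Haussler, N. Littlestone, and M. Warmuth, ``Predicting $\{0,1\}$-functions on randomly drawn points,'' \emph{Information and Computation}, vol. 115, 1994.
\bibitem{Pabbaraju} C. Pabbaraju, ``The optimal sample complexity of multiclass and list learning,'' arXiv:2604.24749, 2026.
\bibitem{MQZ} M. E. Mathiasen, J. Qian, and N. Zhivotovskiy, ``An optimal agnostic PAC algorithm,'' arXiv:2608.06363, 2026.
\bibitem{Arimoto} S. Arimoto, ``Information measures and capacity of order $\alpha$ for discrete memoryless channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977.
\bibitem{LKSC} J. Liao, O. Kosut, L. Sankar, and F. Calmon, ``Tunable measures for information leakage and applications to privacy-utility tradeoffs,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
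\bibitem{Nash} J. Nash, ``Non-cooperative games,'' \emph{Annals of Mathematics}, vol. 54, 1951.
\bibitem{Rochet} J.-C. Rochet, ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{J. Math. Economics}, vol. 16, 1987.
\end{thebibliography}
\end{document}
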